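\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{Spike probabilities can reverse temporal credit in the small-step limit of ensemble training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Training a spike and slab distribution on every connection of a recurrent network has been proposed as a way to find the connections on which a computation depends. Here, we ask how far this interpretation can be guaranteed. We solve the late stage of the training for rectified linear networks of any fixed size, whose recurrent connections learn the noisy output of a non-degenerate teacher by stochastic gradient descent. The time step tends to zero, and the learning rate and weight decay are at most of the same order. Starting from fitted mean weights, each spike probability $\pi$ converges to a value fixed by a quartic equation. At a given weight and a given instantaneous sensitivity, this value is non-decreasing in the saliency of the connection. The solution implies $(1-\pi)^2\geq\min(1,|w|)$ for a connection of weight $w$, and we prove that this is the strongest task-independent guarantee: any spike probabilities that satisfy it strictly occur together with any prescribed positive lesion costs, up to an arbitrarily small relative error in the costs. We finally construct a task, learned from the symmetric initialization, in which deleting all the connections labeled very important costs arbitrarily less than deleting any single other connection.
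\end{abstract}

\maketitle

\section{Introduction}
A recurrent neural network (RNN) uses each connection at every step of a trial. The effect of a connection on the output is therefore a sum over time, whose terms may accumulate, cancel, or be confined to a short interval. Any method that assigns credit to individual connections has to distinguish these situations.

Zou, Li and Huang~\cite{ZLH} proposed to learn this credit together with the task, extending a method for feedforward networks~\cite{LH}. Each weight follows a spike and slab (SaS) distribution, whose hyper-parameters are trained by a generalized backpropagation through time (gBPTT). Connections that end with no spike mass and no slab variance are called very important (VIP). On two tasks, deleting the VIP connections was found to be far more harmful than deleting randomly chosen ones. The natural improvement of this finding would be a guarantee that relates the learned hyper-parameters to the cost of a lesion. The tangent-kernel theory of Ref.~\cite{ZLH} cannot supply one, since it describes a regime in which the hyper-parameters barely move. To our knowledge, their final values in a recurrent network have not been determined.

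The closest theory concerns the slow drift of noisy gradient descent along a manifold of minima. This drift was analyzed for label noise in Refs.~\cite{Blanc,LWA}, and for general injected noise, including DropConnect with a prescribed rate, in Ref.~\cite{SSP}. When a weight is a product of two parameters, the difference of their squares is conserved by gradient flow~\cite{Du} and is dissipated by gradient noise~\cite{Ziyin}. Weak noise in an RNN is also known to penalize a time integral of squared Jacobians~\cite{Lim}. We use all three ideas. The existing limit theorems concern smooth losses and unconstrained parameters, whereas here the units are rectified, the number of time steps diverges, and the VIP connections lie exactly on a clipping boundary. We therefore give a direct proof.

In this work, we derive the end point of gBPTT for the recurrent connections of a finite network that learns from a non-degenerate teacher, in the limit of small time step and learning rate. Two forces compete on each connection. The synaptic noise is redrawn at every step, so its cost is the \emph{integral of the square} of the temporal credit, and this force lowers the spike probability. The gradient noise is set by the \emph{square of the integral}, which also measures the cost of a lesion. For weights of magnitude below one, this second force raises the final spike probability. The quantity that the method is meant to detect thus enters with the wrong sign.

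We then construct tasks showing that, in this setting, a bound on the weight magnitude is the only task-independent guarantee that the spike probabilities provide. Our results do not contradict the experiments of Ref.~\cite{ZLH}, but they show that the outcome of those experiments depends on the task.

\section{Model and Learning Rule}
We consider $N$ neurons with transfer function $\phi(h)=\max(h,0)$. Time is measured in units of the neural time constant. A trial consists of an initial current $h_0\in\mathbb{R}^N$ and a bounded measurable input current $x:[0,T]\to\mathbb{R}^N$, and it is drawn uniformly from a finite list. The time step is $\alpha=T/K$. We put $t_k=\alpha k$, and $x_k$ is the mean of $x$ over $[t_k,t_{k+1}]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

The connection $\ell=(i,j)$ from neuron $j$ to neuron $i$ is absent with probability $\pi_\ell$, and is otherwise Gaussian with mean $m_\ell$ and variance $\Xi_\ell$. In terms of $p_\ell=1-\pi_\ell$, its mean and variance are
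\begin{equation}
\mu_\ell=p_\ell m_\ell,\qquad v_\ell=p_\ell(1-p_\ell)m_\ell^2+p_\ell\Xi_\ell .
\end{equation}
The mean-field dynamics of Ref.~\cite{ZLH}, without intrinsic or sensory noise, reads
\begin{subequations}\label{dyn}
\begin{align}
h_{k+1}&=(1-\alpha)h_k+\alpha\Bigl[\mu\,\phi(h_k)+x_k+\sum_i e_i\,\Delta_i(h_k)\,\epsilon_{ki}\Bigr],\\
\Delta_i(h)^2&=\delta+\sum_j v_{ij}\,\phi(h_j)^2,\qquad y=W^{\rm out}\phi(h_K).
\end{align}
\end{subequations}
Here the $e_i$ are the coordinate vectors, the $\epsilon_{ki}$ are independent standard Gaussian variables, and the readout $W^{\rm out}$ is fixed. We have added a floor $\delta>0$, because the gradient is undefined at $\Delta_i=0$. The limits derived below do not depend on its value.

The teacher is the same network with weights $w$ in place of $\mu$ and without the noise term. Its output is $y^*$. The target is $y^*+\sigma\xi$, where $\sigma>0$ and $\xi$ is a standard Gaussian vector. The loss $\mathcal{L}$ is the mean of $\frac12|y-y^*-\sigma\xi|^2$ over a mini-batch of $B$ presentations, each with an independent trial, $\epsilon$ and $\xi$. Put $g_\ell=\partial\mathcal{L}/\partial\mu_\ell$ and $f_\ell=\partial\mathcal{L}/\partial v_\ell$. We omit the index $\ell$ when a formula concerns a single connection. One step of gBPTT, with learning rate $\eta>0$ and weight decay $\lambda\geq0$, adds to $\theta=(p,m,\Xi)$ the increment
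\begin{subequations}\label{rule}
\begin{align}
D^p&=-\eta\bigl[mg+\bigl((1-2p)m^2+\Xi\bigr)f\bigr],\\
D^m&=-\eta\bigl[pg+2p(1-p)mf+\lambda m\bigr],\\
D^\Xi&=-\eta\bigl[pf+\lambda\Xi\bigr].
\end{align}
\end{subequations}
Then $p$ is clipped to $[0,1]$ and $\Xi$ to $[0,\infty)$. The clipping, and the decay of $m$ and $\Xi$, follow Ref.~\cite{LH}.

We keep the network size, the task, $B$ and $\delta$ fixed, and take the \emph{small-step limit}
\begin{equation}\label{limit}
\alpha\to0,\qquad \frac{\eta\sigma^2}{\alpha B}\to\kappa\in[0,\infty),\qquad \frac{\lambda}{\alpha}\to\Lambda\in[0,\infty).
\end{equation}
After $n$ updates, the slow time is $s=\eta\alpha n$.

In this limit the teacher obeys $\dot h=-h+w\phi(h)+x$, with rates $r=\phi(h)$. We call $w$ \emph{regular} if, in every trial, each $h_i(t)$ is nonzero for almost every $t$ and for $t=T$. Let $\Phi$ be the propagator of the linearized dynamics, whose matrix is $A(t)=-I+w\,\diag\,\phi'(h(t))$. The response of the output to a current injected into neuron $i$ at time $t$ is
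\begin{equation}
\psi_i(t)=W^{\rm out}\,\diag\,\phi'(h(T))\,\Phi(T,t)\,e_i .
\end{equation}
The temporal credit of connection $\ell=(i,j)$ is $\psi_i(t)r_j(t)$, and we need two averages of it:
\begin{subequations}\label{CF}
\begin{align}
\bm{C}_{\ell\ell'}&=\E\,[a_\ell\cdot a_{\ell'}],\qquad a_\ell=\int_0^T\psi_i(t)r_j(t)\,dt,\\
F_\ell&=\E\int_0^T|\psi_i(t)r_j(t)|^2\,dt .
\end{align}
\end{subequations}
We write $C_\ell=\bm{C}_{\ell\ell}$, and call $F_\ell$ the instantaneous sensitivity. The Cauchy--Schwarz inequality gives $C_\ell\leq TF_\ell$. The ratio $C_\ell/F_\ell$ is the time over which the credit adds up coherently. The teacher is \emph{non-degenerate} if it is regular, has no zero weight, and has a positive definite $\bm{C}$.

Finally, let $L(\mu)$ be half the mean squared difference between the outputs of the continuous-time networks with weights $\mu$ and $w$. The lesion cost of a set $\mathcal{A}$ of connections, denoted by $\cost(\mathcal{A})$, is the value of $L$ when the entries of $w$ in $\mathcal{A}$ are set to zero. It is also the limiting increase of the ensemble loss when $\mathcal{A}$ is deleted from an ensemble with mean $w$ (Appendix~\ref{app}). Its second-order estimate for one connection is the usual saliency $w_\ell^2C_\ell/2$~\cite{OBD}.

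\section{Results}
In this section, we state the end point of the training and show what can be inferred from it. The proofs are given in Sec.~\ref{mech}.

\subsection{An exact law for the spike probability}
We call a state \emph{fitted} if $p_\ell m_\ell=w_\ell$ for every connection, and we define $z=p^2-m^2$. On fitted states, $z=p^2-w^2/p^2$ is an increasing function of $p$.

\begin{theorem}\label{thm1}
Let the teacher be non-degenerate, and suppose that in the limit (\ref{limit}) the initial state converges in probability to a given fitted state. Then $\mu\to w$, and the hyper-parameters of each connection converge to the solution of
\begin{subequations}\label{ode}
\begin{align}
\frac{dz}{ds}&=Fp\,(m^2-\Xi)+2\Lambda m^2-\kappa Cz,\qquad m=w/p,\\
\frac{d\Xi}{ds}&=-\frac12Fp-\Lambda\Xi,
\end{align}
\end{subequations}
where outward motion is stopped at $p=1$ and at $\Xi=0$. The convergence is in probability, uniformly on bounded intervals of $s$. As $s\to\infty$, the solution satisfies $\Xi\to0$ and $p\to p^*$. For $\kappa=0$ we have $p^*=1$. For $\kappa>0$, $p^*$ is the smaller of $1$ and the unique positive root of
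\begin{equation}\label{law}
\kappa C\,(p^4-w^2)=w^2\,(Fp+2\Lambda).
\end{equation}
\end{theorem}

By the \emph{end of training} we always mean this double limit, with Eq.~(\ref{limit}) taken first and $s\to\infty$ second. The ensemble then reproduces the teacher, and a connection is VIP exactly when $p^*=1$, that is, when
\begin{equation}\label{vip}
\kappa C\,(1-w^2)\leq w^2\,(F+2\Lambda).
\end{equation}
For $\kappa>0$ and $|w|<1$, this is an \emph{upper} bound on the saliency at given $w$ and $F$. More generally, the root of Eq.~(\ref{law}) decreases with $C$. Of two connections with the same weight and the same instantaneous sensitivity, the more salient one is therefore absent at least as often.

Without weight decay, Eq.~(\ref{law}) reads $p^4=w^2+w^2Fp/(\kappa C)$. One of the two terms on the right is at least half of their sum, so the root lies between
\begin{equation}
\max\Bigl\{|w|^{1/2},\ \Bigl(\frac{w^2}{\kappa\,C/F}\Bigr)^{1/3}\Bigr\}
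\end{equation}
and $2^{1/3}$ times this value. At a given weight, the connections whose credit accumulates over the longest time are thus made the sparsest.

\subsection{The strongest task-independent guarantee}
The right side of Eq.~(\ref{law}) is positive. Hence every connection ends with
\begin{equation}\label{bound}
p^*=1\qquad\text{or}\qquad |w|^{1/2}<p^*<1 .
\end{equation}
In particular, a connection that is almost always absent has a small mean weight. The next theorem shows that Eq.~(\ref{bound}) cannot be improved, even when the lesion costs are known.

\begin{theorem}\label{thm2}
Fix $N$, $\Lambda\geq0$ and an accuracy $\gamma>0$. For every connection, prescribe a weight $w_\ell\neq0$, a cost $S_\ell>0$, and a value $p_\ell^*$ obeying Eq.~(\ref{bound}). There are a task for which $w$ is a non-degenerate teacher, and a value $\kappa>0$, such that training from any fitted state ends exactly at the prescribed $p_\ell^*$, while
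\begin{equation}
(1-\gamma)\sum_{\ell\in\mathcal{A}}S_\ell\leq\cost(\mathcal{A})\leq(1+\gamma)\sum_{\ell\in\mathcal{A}}S_\ell
\end{equation}
for every set $\mathcal{A}$ of connections.
\end{theorem}

The obstruction is therefore not specific to the VIP criterion. Consider any rule that selects a proper subset of the connections from the final values of all the hyper-parameters. Fix an end point, and choose the $S_\ell$ very small on the set that the rule selects. On the resulting task, the selected connections carry an arbitrarily small share of the total lesion cost.

\subsection{Reversal of the lesion experiment}
The reversal also occurs in a complete training run. We use the symmetric initialization $m=0$, $\pi=1/2$, $\Xi=1/N$ of Ref.~\cite{ZLH}.

\begin{theorem}\label{thm3}
Fix $N\geq2$, $\Lambda\geq0$, $\gamma\in(0,1)$, and a nonempty proper set $\mathcal{A}$ of connections. For every sufficiently small $\kappa>0$, there is a task with a non-degenerate teacher whose weights are all equal, such that training from the symmetric initialization ends as follows.
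\begin{enumerate}
\item[(i)] The mean weights equal those of the teacher. Every connection in $\mathcal{A}$ is VIP, and every other connection has $\pi>1-\gamma$.
\item[(ii)] For every $\ell\notin\mathcal{A}$, we have $\cost(\mathcal{A})\leq\gamma\,\cost(\{\ell\})$.
\item[(iii)] If the same task is trained with any other values of $\kappa$ and $\Lambda$, no connection outside $\mathcal{A}$ ends with a smaller spike probability than a connection in $\mathcal{A}$.
\end{enumerate}
\end{theorem}

By part (iii), tuning the learning rate, the batch size or the weight decay cannot restore the correct order within the limit (\ref{limit}).

\section{Mechanistic analysis of the slow learning stage}\label{mech}
In this section, we first state the moments of the gradients and solve the limiting equations. We then prove that the algorithm follows these equations. Finally, we design a task in which $C_\ell$ and $F_\ell$ can be set separately for every connection.

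\subsection{Moments of the gradients}
\begin{lemma}\label{lem1}
Let $\bar w$ be regular, and evaluate $\bm{C}$ and $F$ at $\bar w$. Put $d=|\mu-w|+\sqrt\alpha$. When $\alpha\to0$ and both $\mu$ and $w$ tend to $\bar w$, we have, uniformly for bounded $v$,
\begin{equation}\label{moments}
\E g=\bm{C}(\mu-w)+o(d),\qquad \E g_\ell^2=\frac{\sigma^2C_\ell}{B}+o(1),\qquad \E f_\ell=\frac{\alpha F_\ell}{2}+o(d^2).
\end{equation}
Moreover, $\|g\|_q=O(1)$ and $\|f\|_q=O(\sqrt\alpha)$ for every finite $q$.
\end{lemma}
The derivation is given in Appendix~\ref{app}. We take $\bar w=w$, except in Sec.~\ref{symm}.

\subsection{Convergence to the exact law}
\subsubsection{Solution of the limiting equations}
Choose $p_->0$ below all initial values of $p$, and such that $p_-^4\leq w^2$ and $p_-^2\,\Xi(0)\leq w^2$ for every connection. The variable $\Xi$ never increases. For $p\leq p_-$ we thus have $z\leq0$ and $m^2\geq\Xi$, so that $dz/ds\geq0$. Hence $p\geq p_-$ at all times. The drift is Lipschitz in this region, and the solution is unique.

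Since $F\geq C/T>0$, the variable $\Xi$ reaches zero by the time $2\Xi(0)/(Fp_-)$ and stays there. Afterwards,
\begin{equation}
\frac{dz}{ds}=\frac{Fw^2}{p}+\frac{2\Lambda w^2}{p^2}-\kappa C\Bigl(p^2-\frac{w^2}{p^2}\Bigr).
\end{equation}
The right side is strictly decreasing in $p$ and is positive for $p\leq|w|^{1/2}$. It is always positive if $\kappa=0$, and otherwise it vanishes exactly at the root of Eq.~(\ref{law}). Thus $p$ moves monotonically to $p^*$.

\subsubsection{Confinement of the mean weights}
By conditioning, we may take the initial states to be deterministic. Let $V(\theta)$ be the squared distance from $\theta$ to the closed set of fitted states, and let $V_n=V(\theta_n)$, so that $V_0\to0$. Fix a horizon $s_1$ and a small $\rho>0$. Let $\nu$ be the smaller of $\lfloor s_1/(\eta\alpha)\rfloor$ and the first update at which $V>\rho$, some $p<p_-/2$, or some $\Xi>\Xi(0)+1$.

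Before $\nu$, the state lies in a compact set on which $V$ and $|\mu-w|^2$ are comparable. One direction holds because $\mu$ is Lipschitz. For the other, changing $m$ alone gives $V\leq\sum_\ell(\mu_\ell-w_\ell)^2/p_\ell^2$.

Let $\theta^\circ$ be a fitted state nearest to $\theta_n$. Clipping is a projection onto a convex set containing $\theta^\circ$, and hence
\begin{equation}\label{Vstep}
V_{n+1}\leq V_n+Z_n,\qquad Z_n=2D\cdot(\theta_n-\theta^\circ)+|D|^2 .
\end{equation}
In $D\cdot(\theta_n-\theta^\circ)$, the coefficient of $-\eta g$ is
\begin{equation}
m(p-p^\circ)+p(m-m^\circ)=\mu-w+(p-p^\circ)(m-m^\circ)=\mu-w+O(V_n).
\end{equation}
The coefficients of $\eta f$ and $\eta\lambda$ are $O(\sqrt{V_n})$. Write $\E_n$ for the expectation given the past. Since $d^2=O(V_n+\alpha)$ and $\eta,\lambda=O(\alpha)$, Lemma~\ref{lem1} gives
\begin{equation}
\E_nZ_n=-2\eta\,(\mu-w)\cdot\bm{C}(\mu-w)+\eta\,o(V_n+\alpha)+O(\eta\alpha).
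\end{equation}
The matrix $\bm{C}$ is positive definite. For small $\rho$ and $\alpha$, there is therefore a constant $c>0$ such that
\begin{equation}\label{drift}
\E_nZ_n\leq-c\eta V_n+O(\eta\alpha),\qquad \E_nZ_n^2=O(\eta^2V_n+\eta^4).
\end{equation}
Squaring Eq.~(\ref{Vstep}), we obtain
\begin{equation}
\E_nV_{n+1}^2\leq V_n^2-2c\eta V_n^2+O(\eta\alpha V_n+\eta^4)\leq V_n^2+O(\eta\alpha^2).
\end{equation}
There are at most $s_1/(\eta\alpha)$ updates. The maximal inequality for nonnegative supermartingales thus bounds the probability that $\max_{n\leq\nu}V_n\geq\gamma$ by $(V_0^2+O(\alpha))/\gamma^2$, for any $\gamma>0$. Also, summing the first inequality in Eq.~(\ref{drift}) bounds $\eta\,\E\sum_{n<\nu}V_n$. We conclude that
\begin{equation}\label{conf}
\max_{n\leq\nu}V_n\to0\ \text{ in probability},\qquad \eta\,\E\sum_{n<\nu}d_n^2=O(1).
\end{equation}
Finally, $\E\sum_{n<\nu}|D|^4=O(\eta^3/\alpha)\to0$. The largest step therefore tends to zero in probability, and we may disregard clipping at $p=0$.

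\subsubsection{Motion of the slow variables}
The gradient $g$ cancels from the following combination of Eq.~(\ref{rule}):
\begin{equation}
pD^p-mD^m=\eta p\,(m^2-\Xi)f+\eta\lambda m^2 .
\end{equation}
Before clipping, the increment of $z$ is twice this quantity plus $(D^p)^2-(D^m)^2$, which gives
\begin{equation}\label{zstep}
D^z=2\eta p\,(m^2-\Xi)f+2\eta\lambda m^2-\eta^2g^2z+O\bigl(\eta^2(|f|+\lambda)(|g|+|f|+\lambda)\bigr).
\end{equation}
The third term is the noise balance of Ref.~\cite{Ziyin}. By Lemma~\ref{lem1}, $\E_nD^z$ and $\E_nD^\Xi$ equal $\eta\alpha$ times the right sides of Eq.~(\ref{ode}), evaluated at $\theta_n$, plus $o(\eta d_n^2)$. By Eq.~(\ref{conf}), the accumulated remainders tend to zero in probability. The conditional variances are $O(\eta^2\alpha)$, and their sum is $O(\eta)$. Doob's inequality then shows that the martingale parts also vanish uniformly.

It remains to include the clipping. We always have $z_n\leq1-\mu_n^2$, with equality when $p_n=1$, and clipping at $p=1$ lowers $z$. Let $\tilde z_n$ be $z_0$ plus the sum of the first $n$ increments $D^z$. The reflection formula on a half-line gives
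\begin{equation}\label{refl}
z_n=\tilde z_n-\max_{k\leq n}\,\bigl(\tilde z_k-1+\mu_k^2\bigr)_+ .
\end{equation}
The solution of Eq.~(\ref{ode}) satisfies the same formula, with $w$ in place of $\mu_k$ and an integral in place of the sum. The analogous formulas hold for $\Xi$ at the boundary zero. These formulas are Lipschitz in the supremum norm. Furthermore,
\begin{equation}\label{pz}
p^2=z/2+\sqrt{z^2/4+\mu^2},
\end{equation}
so $p$ and $m$ are Lipschitz functions of $(z,\mu)$ before $\nu$. Since $\mu_n\to w$ uniformly, Gronwall's inequality yields convergence to the solution of Eq.~(\ref{ode}) up to and including the update $\nu$.

That solution has $V=0$, $p\geq p_-$ and $\Xi\leq\Xi(0)$. With probability tending to one, none of the three exit conditions is therefore met, and $\nu$ equals the horizon. This proves Theorem~\ref{thm1}.

\subsection{Learning from the symmetric initialization}\label{symm}
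\begin{lemma}\label{lem2}
Suppose that the zero weight matrix is regular and has a positive definite $\bm{C}$. For every non-degenerate teacher with sufficiently small $|w|$, training from the symmetric initialization ends at the point given by Theorem~\ref{thm1}.
\end{lemma}

To see this, run $n_0=\lfloor\eta^{-1}\alpha^{-1/4}\rfloor$ updates, and stop earlier if $V>\rho$, some $p\notin[1/4,3/4]$, or some $\Xi>2$. Apply Lemma~\ref{lem1} with $\bar w=0$. For a small fixed $\rho$, Eq.~(\ref{drift}) then holds uniformly over all sufficiently small teachers. We take $w$ small enough that $V_0\leq4|w|^2\leq\rho/2$.

By Eqs.~(\ref{Vstep}) and (\ref{drift}), $V_n$ is at most $V_0+O(\eta\alpha n_0)$ plus a martingale of variance $O(\eta^2n_0)$. Both corrections vanish, so $V$ stays below $\rho$ with probability tending to one. The largest step again vanishes, so $p$ is not clipped. The increments of $z$ and $\Xi$ have mean absolute value $O(\eta\sqrt\alpha)$, and their total variation is thus $O(\alpha^{1/4})$ in mean. Hence $z=1/4+o(1)$ and $\Xi=1/N+o(1)$. Equation~(\ref{pz}) gives $z\leq p^2\leq z+|\mu|$, and $|\mu|\leq|w|+O(\sqrt\rho)$ is small. The probability of stopping early therefore tends to zero.

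Iterating Eq.~(\ref{drift}), the expectation of $V_{n_0}$ on the event of no early stop is at most $(1-c\eta)^{n_0}V_0+O(\alpha)\to0$. Thus $\theta_{n_0}$ converges in probability to the fitted state with $z=1/4$ and $\Xi=1/N$. Theorem~\ref{thm1} applies from this update onwards, which proves Lemma~\ref{lem2}.

\subsection{A pulse task with adjustable credit}
\subsubsection{Construction of the task}
The idea is to probe each connection with a pulse of presynaptic activity. The area of the pulse sets the lesion cost, and its duration sets $C_\ell/F_\ell$.

Fix a weight bound $w_{\max}$ and positive numbers $\hat C_\ell$ and $\tau_\ell$. Put
\begin{equation}
Q_\ell=N\sqrt{e\,\hat C_\ell},\qquad M=1+w_{\max}\max_\ell Q_\ell .
\end{equation}
We take $T=1$, $W^{\rm out}=I$, a small parameter $\zeta>0$, and one trial for each connection. In trial $\ell=(i,j)$, a continuous, piecewise linear reference current $H(t)$ equals $-M$ in all coordinates, except in two windows.
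\begin{enumerate}
\item[(a)] Starting at $t=1/2$, $H_j$ rises to $Q_\ell/(\zeta\tau_\ell)$ in a time $\zeta^2$, stays there for a time $\zeta\tau_\ell$, and returns in a time $\zeta^2$.
\item[(b)] During $[1-\zeta^2,1]$, $H_i$ rises to $M$.
\end{enumerate}
The trial is given by $h_0=H(0)$ and $x=\dot H+H$.

\begin{lemma}\label{lem3}
For small $\zeta$, every matrix with entries bounded by $w_{\max}$ in magnitude is regular. For any two such matrices $w$ and $\mu$,
\begin{subequations}\label{pulse}
\begin{align}
\bm{C}&=\diag(\hat C_\ell)+O(\zeta),\qquad \zeta F_\ell=\hat C_\ell/\tau_\ell+O(\zeta),\label{pulseA}\\
L(\mu)&=\frac{1+O(\zeta)}{2}\sum_\ell\hat C_\ell\,(\mu_\ell-w_\ell)^2.\label{pulseB}
\end{align}
\end{subequations}
The estimates are uniform in $w$ and $\mu$, and for $\tau$ in compact subsets of the open positive orthant. At fixed $\zeta$, both $\bm{C}$ and $F$ are continuous in $\tau$.
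\end{lemma}

For the proof, fix the trial $\ell=(i,j)$ and put $u=h-H$. Then $\dot u=-u+w\phi(H+u)$ and $u(0)=0$. While all coordinates of $u$ are below $M$ in magnitude, only neuron $j$ can be active in window (a), only neuron $i$ in window (b), and no neuron elsewhere. The integrated activity is then at most $Q_\ell+O(\zeta)$. Each coordinate of $u$ is hence at most $w_{\max}Q_\ell+O(\zeta)<M-1/2$ in magnitude, and by continuity this bound holds throughout the trial.

On each ramp, the slope of the reference current is at least $M/\zeta^2$ in magnitude, whereas $\dot u=O(1/\zeta)$. The corresponding current thus vanishes at most once on the ramp. No current vanishes elsewhere, and at $t=1$ only $h_i$ is positive. This proves regularity. Continuity in $\tau$ follows by dominated convergence, because $h$ depends continuously on $\tau$ and is nonzero almost everywhere and at $t=1$.

The matrix $A(t)$ is bounded, and it equals $-I$ outside windows of total length $O(\zeta)$. Therefore $\Phi(1,t)=e^{t-1}I+O(\zeta)$. It follows that $\psi_i(t)=e^{t-1}e_i+O(\zeta)$, and that all other responses are $O(\zeta)$. In window (a),
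\begin{equation}
\int r_j\,dt=Q_\ell+O(\zeta),\qquad \zeta\int r_j^2\,dt=Q_\ell^2/\tau_\ell+O(\zeta),
\end{equation}
while the integrals of $r_i$ and $r_i^2$ over window (b) are $O(\zeta^2)$. Averaging over the $N^2$ trials gives Eq.~(\ref{pulseA}).

Finally, the difference between the trajectories with weights $\mu$ and $w$ solves a linear equation with source $(\mu-w)r(t)$ and matrix $-I+\mu\chi(t)$. Here $\chi$ is the diagonal matrix of divided differences of $\phi$, which vanishes outside the windows. The same estimate of the propagator shows that the outputs differ by $e^{-1/2}Q_\ell(\mu_\ell-w_\ell)e_i+O(\zeta|\mu-w|)$. Squaring and averaging gives Eq.~(\ref{pulseB}).

\subsubsection{Prescribing the spike probabilities and the costs}
We now prove Theorem~\ref{thm2}. Take $w_{\max}=\max_\ell|w_\ell|$, $\hat C_\ell=2S_\ell/w_\ell^2$ and $\kappa=1/\zeta$. Define
\begin{equation}
\tau_\ell^*=\frac{w_\ell^2\,p_\ell^*}{(p_\ell^*)^4-w_\ell^2}\quad\text{if }p_\ell^*<1,\qquad \tau_\ell^*=w_\ell^2\quad\text{if }p_\ell^*=1,
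\end{equation}
and let $\tau$ range over the box $\prod_\ell[\tau^*_\ell/2,2\tau^*_\ell]$. For small $\zeta$, Lemma~\ref{lem3} shows that the teacher is non-degenerate and that all lesion costs have the required values. It also shows that
\begin{equation}
\Psi_\ell(\tau)=\frac{\kappa C_\ell}{F_\ell+2\Lambda/p^*_\ell}
\end{equation}
is continuous and equals $\tau_\ell+O(\zeta)$. The map $\tau\mapsto\tau^*+\tau-\Psi(\tau)$ therefore sends the box into itself. By Brouwer's theorem, it has a fixed point, at which $\Psi(\tau)=\tau^*$. For $p^*_\ell<1$ this equality is Eq.~(\ref{law}), and for $p^*_\ell=1$ it implies Eq.~(\ref{vip}). Theorem~\ref{thm1} completes the proof.

\subsubsection{Reversing the order}
We finally prove Theorem~\ref{thm3}. Let $R=64N^2/\gamma^3$ and $w_{\max}=1$. Set $\hat C_\ell=\tau_\ell=1/R$ on $\mathcal{A}$, and $\hat C_\ell=\tau_\ell=1$ elsewhere. All connections then have nearly the same instantaneous sensitivity, but those in $\mathcal{A}$ act for a much shorter time.

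Choose $\zeta$ so small that $2\Lambda\zeta\leq\gamma$ and that, for every teacher bounded by $w_{\max}$, the matrix $\bm{C}$ is positive definite and the quantities $C_\ell/\hat C_\ell$, $\zeta F_\ell$ and the factor $1+O(\zeta)$ in Eq.~(\ref{pulseB}) lie in $[1/2,2]$. Give every connection the weight $w_\ell=(4\kappa\zeta/R)^{1/2}$. For small $\kappa$, Lemma~\ref{lem2} applies and $w_\ell^2\leq\gamma^4/2$.

For $\ell\in\mathcal{A}$ we have $\kappa C_\ell\leq2\kappa/R\leq w_\ell^2F_\ell$, so Eq.~(\ref{vip}) holds. For $\ell\notin\mathcal{A}$, evaluate Eq.~(\ref{law}) at $p=\gamma$. Its left side is at least $\kappa\gamma^4/4$, and its right side is at most $12\kappa\gamma/R$, which is smaller. Hence $p^*_\ell<\gamma$, which proves (i). By Eq.~(\ref{pulseB}), the ratio of the costs in (ii) is at most $4N^2/R\leq\gamma$.

For (iii), note that the threshold on $|w|$ in Lemma~\ref{lem2} does not depend on $\kappa$ or $\Lambda$, which enter Eq.~(\ref{drift}) only through its $O(\eta\alpha)$ term. Take $\ell\in\mathcal{A}$ and $\ell'\notin\mathcal{A}$. Then $C_{\ell'}/C_\ell\geq R/4>4$, whereas $(F_{\ell'}p+2\Lambda)/(F_\ell p+2\Lambda)\leq4$ for all $p>0$ and $\Lambda\geq0$. For every $\kappa>0$, the root of Eq.~(\ref{law}) is thus smaller for $\ell'$ than for $\ell$. For $\kappa=0$, both connections are VIP. This proves (iii).

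\section{Conclusion}
In this study, we determine where the ensemble training of recurrent connections ends, for a non-degenerate teacher and in the small-step limit. The network learns the teacher, the slab variances vanish, and every spike probability is fixed by a quartic equation. The only task-independent constraint on these probabilities involves the magnitude of the weights. All the hyper-parameters can be held at the same final values while the lesion costs are changed at will.

The mechanism depends on the temporal structure of the computation. Redrawing a connection at every step tests its instantaneous sensitivity, whereas a lesion removes its contribution at all steps together. The accumulated effect reaches the spike probability only through the gradient noise, which moves it in the opposite direction. The saliency itself is nevertheless available during training. By Lemma~\ref{lem1}, it is the limit of $B\mu_\ell^2\,\E g_\ell^2/(2\sigma^2)$, the familiar Fisher estimate, and gBPTT already computes $g_\ell$.

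Our analysis keeps the network size fixed. It does not cover trained input or readout weights, adaptive optimizers, the cross-entropy loss, or degenerate teachers. It therefore makes no quantitative claim about the experiments of Ref.~\cite{ZLH}. Equation~(\ref{vip}) does suggest an explanation for their outcome, since it selects large weights, which are often also costly to delete. Comparing VIP lesions with lesions matched in weight magnitude would test this explanation.

\appendix
\section{Derivation of the gradient moments}\label{app}
In this appendix, we prove Lemma~\ref{lem1}. Since the list of trials is finite, we may fix one trial. We write $\bar h(t)$ for the continuous-time trajectory with weights $\bar w$, and evaluate $r$, $\psi$, $a$ and $A(t)$ along it. All estimates hold in every $L^q$ with $2\leq q<\infty$, uniformly for bounded $v$.

\subsection{A bound for linear recursions}
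Suppose that $X_0=0$ and
\begin{equation}\label{rec}
X_{k+1}=X_k+\alpha(A_kX_k+b_k)+\alpha\sum_i\epsilon_{ki}(A'_{ki}X_k+b'_{ki}).
\end{equation}
Assume that the coefficients depend only on the noise before step $k$, and that the matrices $A_k$ and $A'_{ki}$ are uniformly bounded. Then
\begin{equation}\label{est}
\max_{k\leq K}\|X_k\|_q=O(\beta),\qquad \beta=\alpha\sum_k\|b_k\|_q+\sqrt\alpha\,\max_{k,i}\|b'_{ki}\|_q .
\end{equation}
Indeed, the inequalities of Burkholder and Minkowski bound the squared $L^q$ norm of a martingale by a constant times the sum of the squared norms of its increments. Summing Eq.~(\ref{rec}) and using $\alpha K=T$, we get $\|X_n\|_q^2=O(\beta^2+\alpha\sum_{k<n}\|X_k\|_q^2)$. Gronwall's inequality gives Eq.~(\ref{est}).

\subsection{The error and the two sensitivities}
Let $h_k^*$ be the trajectory of the discrete teacher. The vector field is Lipschitz, so convergence of the Euler scheme gives $\max_k|h_k^*-\bar h(t_k)|\to0$. Write $\phi(h_k)-\phi(h_k^*)=\chi_k(h_k-h^*_k)$, where $\chi_k$ is diagonal with entries in $[0,1]$, taken to be $\phi'$ where the two currents coincide. Also put $\chi'_k=\diag\,\phi'(h_k)$. Each $\Delta_i$ is uniformly Lipschitz and is at least $\sqrt\delta$. Three sequences then satisfy Eq.~(\ref{rec}), with bounded $A'_{ki}$ and the following coefficients:
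\begin{equation}
\begin{array}{c|c|c|c|c}
X_k & A_k & b_k & b'_{ki} & \text{size}\\ \hline
h_k-h_k^* & -I+\mu\chi_k & (\mu-w)\phi(h^*_k) & e_i\Delta_i(h_k^*) & d\\
\partial h_k/\partial\mu_{ij} & -I+\mu\chi'_k & e_i\phi(h_{kj}) & 0 & 1\\
\partial h_k/\partial v_{ij} & -I+\mu\chi'_k & 0 & e_i\phi(h_{kj})^2/(2\Delta_i(h_k)) & \sqrt\alpha
\end{array}
\end{equation}
In the last row, only the postsynaptic index $i$ has a nonzero $b'_{ki}$. Applying Eq.~(\ref{est}) to the rows in turn shows that each sequence is at most of the order given in the last column.

The bound for the first row does not use regularity. It therefore also applies after a lesion, which justifies the interpretation of $\cost(\mathcal{A})$ as a limiting increase of the ensemble loss.

\subsection{Replacing the coefficients by their limits}
By the first row, $h_k-\bar h(t_k)\to0$ uniformly in $k$. At any time $t$ at which no coordinate of $\bar h(t)$ vanishes, both $\chi_{\lfloor t/\alpha\rfloor}$ and $\chi'_{\lfloor t/\alpha\rfloor}$ thus converge to $\diag\,\phi'(\bar h(t))$. By regularity, this covers almost every $t$, as well as $t=T$. Let $\bar A_k$ be the mean of $A(t)$ over $[t_k,t_{k+1}]$. Dominated convergence gives
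\begin{equation}\label{Aconv}
\alpha\sum_k\|A_k-\bar A_k\|_q\to0 .
\end{equation}

For each row, define $\bar X_k$ by replacing $A_k$ with $\bar A_k$, setting $A'_{ki}=0$, and evaluating the sources at $\bar h(t_k)$. Call the new sources $\bar b_k$ and $\bar b'_{ki}$. The difference $X_k-\bar X_k$ satisfies Eq.~(\ref{rec}) with matrices $\bar A_k$ and $0$, and with sources
\begin{equation}
(A_k-\bar A_k)X_k+b_k-\bar b_k,\qquad A'_{ki}X_k+b'_{ki}-\bar b'_{ki}.
\end{equation}
By H\"older's inequality and Eqs.~(\ref{est}) and (\ref{Aconv}), this difference is $o(d)$, $o(1)$ and $o(\sqrt\alpha)$ in the three rows, respectively.

The recursions for $\bar X_k$ can be solved explicitly, since $I+\alpha\bar A_k=\Phi(t_{k+1},t_k)+O(\alpha^2)$. Applying the readout, and writing $\bar\Delta_{ki}=\Delta_i(\bar h(t_k))$, we obtain
\begin{subequations}\label{expand}
\begin{align}
y-y^*&=\sum_\ell a_\ell(\mu_\ell-w_\ell)+\alpha\sum_{k,i}\psi_i(t_k)\bar\Delta_{ki}\epsilon_{ki}+o(d),\\
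\frac{\partial y}{\partial\mu_\ell}&=a_\ell+o(1),\\
\frac{\partial y}{\partial v_{ij}}&=\alpha\sum_k\psi_i(t_k)\frac{r_j(t_k)^2}{2\bar\Delta_{ki}}\epsilon_{ki}+o(\sqrt\alpha).
\end{align}
\end{subequations}

\subsection{Computation of the moments}
For one presentation, $g_\ell$ and $f_\ell$ are the inner products of $y-y^*-\sigma\xi$ with the second and third lines of Eq.~(\ref{expand}). The bounds on their norms follow from H\"older's inequality. The vector $\xi$ is centered and independent of the trajectory, which gives $\E g=\bm{C}(\mu-w)+o(d)$ and $\E g_\ell^2=\sigma^2C_\ell+o(1)$ after averaging over trials.

In $\E f_{ij}$, only products of the same noise variable survive at leading order, and the factors $\bar\Delta_{ki}$ cancel. Hence
\begin{equation}
\E f_{ij}=\frac{\alpha^2}{2}\,\E\sum_k|\psi_i(t_k)|^2r_j(t_k)^2+o(d\sqrt\alpha)=\frac{\alpha F_{ij}}{2}+o(d^2).
\end{equation}
Averaging $B$ independent presentations preserves the means and the norm bounds, and it divides the variance of $g_\ell$ by $B$. Since $\E g_\ell\to0$, Eq.~(\ref{moments}) follows.

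\end{document}
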